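\documentclass[10pt,journal,comsoc]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\dserv}{D_{\mathrm{s}}}
\newcommand{\dwait}{D_{\mathrm{w}}}
\newcommand{\dvp}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the ARQ Delay Violation Bound with Decoding and Feedback Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latency guarantees on a wireless link are commonly expressed through the delay violation probability (DVP). Moothedath, Seo, Petreska, Kloiber and Gross gave a closed-form upper bound on the steady-state DVP of a stable, persistent automatic repeat request (ARQ) scheme with Bernoulli arrivals, independent errors, an unlimited buffer and fixed decoding and feedback delays. Their derivation replaces the link by one with immediate feedback, solves for its queue length, and sums a mixture of negative binomial distributions. We prove the same bound without these three steps. A case distinction on a single slot shows that the wait delay probabilities satisfy $v_{j+1}\leq fv_{j+1}+pv_j$, where $f$ is the arrival probability and $p$ the packet error rate. A count of the busy slots and one geometric series then give the bound. The argument is elementary and applies directly to the link with delayed feedback.
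\end{abstract}

\section{Introduction}\label{sec:intro}
Control and automation services in 5G need packets to be delivered before a deadline with high probability. The relevant measure is therefore the delay violation probability (DVP), the probability that the delay of a packet exceeds a given target. Under automatic repeat request (ARQ), a failed packet can be sent again only after the receiver has tried to decode it and the feedback has returned. The transmitter uses this round-trip time (RTT) for other packets, so several retransmission processes run in parallel.

This parallelism makes the delay harder to analyse, because the availability of a slot depends on what was sent one RTT earlier. Moothedath et al.~\cite[Theorem~1]{moothedath2025} nevertheless obtained a closed-form bound on the DVP of persistent ARQ with Bernoulli arrivals and independent errors. In this work, we give a short proof of their theorem that never computes a queue length distribution.

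\subsection{Related Work}
The queueing analysis of selective-repeat ARQ goes back to works such as those of Konheim~\cite{konheim1980} and of Anagnostou and Protonotarios~\cite{anagnostou1986}. Badia et al.~\cite{badia2006} obtain delay statistics from an exact model that tracks the buffer, the round-trip slots and the channel. Kim and Krunz~\cite{kim2000} instead approximate the mean delay by decoupling the queue from the past. With immediate feedback, the link studied here is a Geo/Geo/1 queue, whose total delay is classically known to be geometric; see~\cite[Theorem~IV.1]{domanovitz2022} and the references there. The DVP of short-packet ARQ is studied by Devassy et al.~\cite{devassy2018}.

The closest work is~\cite{moothedath2025}, to which the model, the wait delay bound and the DVP bound are due. It describes the queue length by a birth--death chain in which a retransmission has the same probability in every state, and compares this chain with that of the immediate feedback link. It then solves the latter chain, carries the comparison over to the wait delay, and averages a negative binomial distribution over the queue length. Quoting the Geo/Geo/1 result would shorten these calculations, but the comparison of the two links would remain. The later work of Seo et al.~\cite{seo2026} on hybrid ARQ (HARQ) with control signalling also reaches the wait delay through the queue length.

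Our proof borrows the idea of the level-crossing method of Brill and Posner~\cite{brill1977} and Cohen~\cite{cohen1977}: a stationary virtual waiting time crosses each level equally often in both directions. We use a discrete form of this identity, which we prove in one line. The final step, combining the wait and service delays, is the same as in~\cite{moothedath2025}.

\subsection{Contributions}
For the ARQ model of~\cite{moothedath2025} in steady state, this work provides the following.
\begin{enumerate}
\item We show that the wait delay probabilities satisfy a one-step inequality that does not involve the RTT. It replaces both Markov chains, the stochastic comparison and the negative binomial sum.
\item We deduce~\cite[Theorem~1]{moothedath2025} with the same constants, for all decoding delays, feedback delays and delay targets. We work with the actual schedule, and do not need to treat the queue length as a Markov chain.
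\end{enumerate}
The physical-layer error model and the HARQ algorithm of~\cite{moothedath2025} are not part of that theorem, and we do not revisit them.

Section~\ref{sec:model} describes the model. Section~\ref{sec:arq} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Statement}\label{sec:model}
\subsection{System Model}
Time is divided into slots $t\in\mathbb{Z}$ of length $T$. A packet arrives at the start of slot $t$ if $A_t=1$, and a transmission made in slot $t$ fails if $E_t=1$. All these variables are independent and Bernoulli, with $\PP(A_t=1)=f>0$ and $\PP(E_t=1)=p>0$. The buffer size and the number of attempts are unlimited.

Decoding takes $\zeta$ slots and feedback takes $\delta$ slots, where $\zeta$ and $\delta$ are non-negative integers. The RTT is $R=1+\zeta+\delta$. Each slot carries at most one packet, and retransmissions have priority:
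\begin{itemize}
\item If slot $t-R$ carried a packet and $E_{t-R}=1$, then slot $t$ carries that packet again.
\item Otherwise, slot $t$ carries the oldest packet that has never been sent, which may have arrived in slot $t$ itself. If there is no such packet, the slot is idle.
\end{itemize}

We assume that the link is stable, that is,
\begin{equation}
\rho=\frac{p}{1-f}<1,\label{eq:rho}
\end{equation}
and, as in~\cite{moothedath2025}, that it is in steady state. This means that the backlog is almost surely finite, that the schedule is stationary jointly with the arrivals and errors, and that it is \emph{causal}: the contents of the slots up to $t$ are determined by the $A_s$ with $s\leq t$ and the $E_s$ with $s\leq t-R$. The Appendix recalls the standard construction of this regime. TABLE~\ref{tab:notations} collects the notation.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
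\caption{Notation.}
\label{tab:notations}
\begin{tabular}{|ll|ll|}
\hline
$f$ & Arrival probability & $p$ & Packet error rate\\
$\zeta$ & Decoding delay & $\delta$ & Feedback delay\\
$R$ & RTT, $1+\zeta+\delta$ & $\rho$ & $p/(1-f)$\\
$T$ & Slot length & $d$ & Delay target\\
$W_t$ & Virtual wait at slot $t$ & $v_j$ & $\PP(W_t=j)$\\
\hline
\end{tabular}
\end{table}

\subsection{Problem Statement}
The wait delay $\dwait$ of a packet is the number of slots from its arrival to its first transmission. If it succeeds at attempt $m$, its service delay is
\begin{equation*}
\dserv=m(1+\zeta)+(m-1)\delta=mR-\delta.
\end{equation*}
The total delay, in slots, is $D=\dwait+\dserv$. For a target of $d\geq0$ seconds, we wish to bound $\dvp(d)=\PP(D>d/T)$. Put
\begin{equation}
\ell=\left\lfloor\frac dT\right\rfloor+\delta,\qquad
k_d=\left\lfloor\frac{d/T+\delta}{1+\zeta+\delta}\right\rfloor=\left\lfloor\frac{\ell}{R}\right\rfloor.\label{eq:kd}
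\end{equation}
A packet that needs $m$ attempts misses the target exactly when
\begin{equation}
\dwait>\ell-mR,\label{eq:violation}
\end{equation}
which is always the case if $m>k_d$.

\section{ARQ: Independent Retransmissions}\label{sec:arq}
We first attach a wait delay to every slot, then bound its distribution, and finally add the service delay.

\subsection{Queueing Model}
Define the \emph{virtual wait} $W_t$ as the least $j\geq0$ such that slot $t+j$ does not carry a packet that arrived before slot $t$. It is almost surely finite, since finitely many such packets remain and each needs finitely many attempts. By stationarity, $v_j=\PP(W_t=j)$ does not depend on $t$.

Slot $t+W_t$ cannot carry a retransmission: the packets that arrived before slot $t$ are excluded by definition, and no other packet has been sent yet. The slot is therefore offered to the oldest unsent packet. This has two consequences.
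\begin{enumerate}
\item[(a)] Every packet that arrived before slot $t$ is first sent before slot $t+W_t$. A packet arriving in slot $t$ is first sent in slot $t+W_t$.
\item[(b)] $W_t$ is independent of $A_t$. Indeed, deleting the arrivals from slot $t$ onwards changes none of the slots before $t+W_t$ and leaves that slot idle, so it does not change $W_t$.
\end{enumerate}
In particular, $\PP(\dwait=j)=\PP(W_0=j\mid A_0=1)=v_j$.

\subsection{Wait Delay}
The main step compares the virtual waits of two consecutive slots.

\begin{lemma}\label{lem:step}
For every $j\geq0$, we have $v_{j+1}\leq\rho\,v_j$.
\end{lemma}
\begin{proof}
The inequality $W_1\geq j$ says that slots $1,\dots,j$ all carry packets that arrived in slot $0$ or earlier. It therefore holds whenever $W_0>j$. Hence the event $F_j=\{W_0\leq j\leq W_1\}$ has probability
\begin{equation}
\PP(F_j)=\PP(W_1\geq j)-\PP(W_0>j)=v_j.\label{eq:crossing}
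\end{equation}

On $F_{j+1}$, slot $j+1$ carries a packet that arrived in slot $0$ or earlier. There are two cases.
\begin{itemize}
\item If $W_0=j+1$, the packet did not arrive before slot $0$, so $A_0=1$.
\item If $W_0\leq j$, then $F_j$ holds. By (a), the packet has been sent before, so $E_{j+1-R}=1$.
\end{itemize}
By (b), $A_0$ is independent of $W_0$. The event $F_j$ depends only on the contents of slots $0,\dots,j$, so by causality it is independent of $E_{j+1-R}$. Using \eqref{eq:crossing} for both $F_{j+1}$ and $F_j$, we get
\begin{equation}
v_{j+1}\leq f\,v_{j+1}+p\,v_j,\label{eq:step}
\end{equation}
which is the claim.
\end{proof}

Lemma~\ref{lem:step} gives the rate of decay. The constant in front comes from the load on the link.

\begin{lemma}\label{lem:wait}
For every integer $j\geq0$,
\begin{equation}
\PP(\dwait>j)\leq\frac{f}{1-p}\,\rho^{j+1}.\label{eq:wait}
\end{equation}
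\end{lemma}
\begin{proof}
Let $u$ be the probability that a slot is busy. Slot $0$ carries a retransmission with probability $pu$, by causality. By (a) and (b), it carries a first transmission with probability
\begin{equation*}
\sum_{i\geq0}\PP(A_{-i}=1,\,W_{-i}=i)=f\sum_{i\geq0}v_i=f.
\end{equation*}
On the other hand, slot $0$ is busy exactly when $A_0=1$ or $W_0>0$. Thus,
\begin{equation*}
f+pu=u=f+(1-f)\,\PP(W_0>0).
\end{equation*}
It follows that $u=f/(1-p)$ and $\PP(W_0>0)=u\rho$. By Lemma~\ref{lem:step},
\begin{equation*}
\PP(\dwait>j)=\sum_{i\geq1}v_{i+j}\leq\rho^{j}\sum_{i\geq1}v_i=u\rho^{j+1}.\qedhere
\end{equation*}
\end{proof}

\subsection{Delay Violation Probability}
We can now prove the theorem of~\cite{moothedath2025}.

\begin{theorem}\label{thm:dvp}
For the ARQ link of Section~\ref{sec:model} in steady state, with $\rho=p/(1-f)<1$, and for every target $d\geq0$,
\begin{equation}
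\dvp(d)\leq p^{k_d}+
\frac{f\rho^{\lfloor d/T\rfloor+\delta}\left(1-p^{k_d}\rho^{-k_d(1+\delta+\zeta)}\right)}
{f+\rho^{\delta+\zeta}-1}.\label{eq:dvp}
\end{equation}
If the denominator vanishes, the fraction is read as its limit $k_df\rho^{\lfloor d/T\rfloor-\zeta}$.
\end{theorem}
\begin{proof}
Consider a packet that arrives in slot $0$ and waits $j$ slots. Its attempts are decided by $E_j,E_{j+R},\dots$, which by causality are independent of the event $\{A_0=1,W_0=j\}$. Whatever its wait, it therefore needs $m$ attempts with probability $(1-p)p^{m-1}$. With $\theta=p\rho^{-R}$, \eqref{eq:violation} and Lemma~\ref{lem:wait} give
\begin{align*}
\dvp(d)&=p^{k_d}+\sum_{m=1}^{k_d}(1-p)p^{m-1}\,\PP(\dwait>\ell-mR)\\
&\leq p^{k_d}+\frac{f\rho^{\ell}}{\rho^{R-1}}\sum_{m=1}^{k_d}\theta^{m-1}.
\end{align*}
The last sum is $(1-\theta^{k_d})/(1-\theta)$, or $k_d$ if $\theta=1$. Since $\rho^{R-1}(1-\theta)=f+\rho^{\delta+\zeta}-1$, this is \eqref{eq:dvp}.
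\end{proof}

The stability condition in~\cite{moothedath2025} also admits $\rho=1$. There, the right-hand side of \eqref{eq:dvp} equals $1$, and there is nothing to prove.

\subsubsection*{Tightness}
The proof also shows where the bound can be loose. The two cases in Lemma~\ref{lem:step} are disjoint, and $W_0=j+1$ together with $A_0=1$ implies $F_{j+1}$. If $j\geq R$, then on $F_j$ slot $j+1-R$ carries a packet that arrived in slot $0$ or earlier, so $F_j$ together with $E_{j+1-R}=1$ also implies $F_{j+1}$. Hence \eqref{eq:step} is an equality for all $j\geq R$, and any loss in \eqref{eq:dvp} comes from the steps $j=1,\dots,R-1$. For immediate feedback, $R=1$, there is no loss, and \eqref{eq:dvp} reduces to the classical formula $\dvp(d)=\rho^{\lfloor d/T\rfloor}$.

\section{Conclusion}\label{sec:conclusion}
We gave a direct proof of the steady-state DVP bound of Moothedath et al.\ for persistent ARQ with Bernoulli arrivals and independent errors. The decay rate $p/(1-f)$ of the wait delay follows from asking whether one slot carries a first transmission or a retransmission, and the prefactor $f/(1-p)$ is the fraction of busy slots. In the wait delay argument, the RTT only shifts the index of an independent error variable. This explains why the same wait delay bound holds for all decoding and feedback delays.

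\appendix[Existence of the Steady State]
The steady state is presupposed by the theorem, here as in~\cite{moothedath2025}. For completeness, we construct it by the monotone scheme of Loynes~\cite{loynes1962}. Start the link empty at slot $-n$. Let $Z_t$ be the number of packets ready to be sent in slot $t$, including a retransmission that is due. Then $Z_t=0$ for $t<-n$, and from then on
\begin{equation*}
Z_t=(Z_{t-1}-1)^++A_t+E_{t-R}\min(Z_{t-R},1).
\end{equation*}
The right-hand side is non-decreasing in the earlier values, so each $Z_t$ is non-decreasing in $n$. Bounding the minimum by $1$ and iterating gives
\begin{equation*}
(Z_t-1)^+\leq\sup_{s\leq t}\sum_{i=s+1}^{t}(A_i+E_{i-R}-1).
\end{equation*}
As $f+p<1$, the supremum is almost surely finite by the strong law of large numbers. Thus $Z_t$ reaches a finite limit as $n\to\infty$. The limit satisfies the recursion and is a time-invariant function of $(A_s,E_{s-R})_{s\leq t}$, so it is stationary and causal.

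The schedule inherits both properties. The unsent packets after slot $t$ are the $(Z_t-1)^+$ latest arrivals, which identifies every first transmission. A retransmission is traced back to a first transmission in steps of $R$ slots, and this almost surely terminates because $p<1$.

\end{document}
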